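# A short proof of the convergence theorems for least-change secant update methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Walker [SIAM J. Numer. Anal., 18 (1981), pp. 949–987] proved that least-change secant methods with a computed part converge locally and q-linearly and, when updated at every step, attain the rate of an ideal stationary iteration. They assume that the ideal iteration contracts and that the derivative, the computed part and the secant data satisfy Hölder conditions at the solution. Rescaled and inverse methods need some further conditions. We prove the fixed-scale, rescaled and inverse forms of this result, under the same hypotheses, from one descent inequality for a Lyapunov function that couples the matrix error with the error of the iterate. No bounded deterioration theorem, iterated projection, infinite sum or infinite product is needed. For fixed-scale direct methods we also show that the rate theorem holds for every convergent sequence of iterates, without assuming q-linear convergence.

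## 1. Introduction

Consider a system $F(x)=0$, with $F:\mathbb R^n\to\mathbb R^n$, and a quasi-Newton iteration

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_k=A_k+C(x_k). \tag{1.1}$$

The matrix $C(x_k)$ is the part of the derivative that is computed, and $A_k$ estimates the rest. We write $|\cdot|$ for a vector norm and its operator norm, and assume the following throughout.

*The standard hypothesis.* The function $F$ vanishes at $x_*$ and is differentiable on an open convex set $\Omega\ni x_*$. For some $p\in(0,1]$ and $\gamma\ge0$, both $|F'(x)-F'(x_*)|$ and $|C(x)-C(x_*)|$ are at most $\gamma|x-x_*|^p$ on $\Omega$.

Structure such as symmetry or sparsity is described by an affine subspace $\mathcal A\subseteq\mathbb R^{n\times n}$, with parallel subspace $\mathcal S$. Let $\|\cdot\|$ be an inner-product norm on $\mathbb R^{n\times n}$. For $s\ne0$ put

$$\mathcal Q=\{M:Ms=y\},\qquad \mathcal N=\{M:Ms=0\},$$

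and let $\mathcal M$ be the set of points of $\mathcal A$ at least distance from $\mathcal Q$. The sets $\mathcal A$ and $\mathcal Q$ need not meet. The *least-change secant update* $A_+$ of a matrix $A$ is the point of $\mathcal M$ closest to $A$ [5].

The main result of Dennis and Walker [6, Theorems 3.1 and 3.3] compares (1.1) with the stationary iteration that uses $B_*=A_*+C(x_*)$, where $A_*$ is the point of $\mathcal A$ closest to $F'(x_*)-C(x_*)$. If that iteration contracts and the secant data are sufficiently accurate, then (1.1) converges locally and has the same asymptotic behavior. This extends work of Broyden, Dennis and Moré [1] and of Dennis and Moré [4]. Other projection theories were developed by Grzegórski [7] and Martínez [10], and Martínez [11] derived the main results of [6] from his theory.

The proofs known to us make two passes over the iteration. The first proves linear convergence by an induction that controls the iterates and the matrices together and sums the deterioration of the matrices. The second returns to the matrices with a sharper estimate to obtain the rate. Recent quantitative analyses of particular updates [8], [9] keep this order.

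We replace both passes by one inequality for the function

$$V=\log\bigl(1+\|A-A_*\|^2\bigr)+\lambda|x-x_*|^p. \tag{1.2}$$

An update is a projection subject to additive errors, which come from the secant data and from $C$, and to multiplicative errors, which come from changes of norm. The logarithm turns both into a cost that does not depend on the size of $A-A_*$. On a contracting step the second term of (1.2) pays that cost. Local convergence follows because small sublevel sets of $V$ are invariant. The rate follows because the decrements of $V$ tend to zero.

Several ingredients are borrowed. The use of Pythagoras' theorem goes back to [1], [4], [6]. Lemma 2.1 is from [5], [6], identity (3.6) is the computation behind the Dennis–Moré criterion [4], and the comparison weight in § 4 is that of [6]. Byrd and Nocedal [2] analyze BFGS with a matrix potential. Rodomanov and Nesterov [12] combine a matrix error with an iterate error for greedy updates, where the matrix error itself contracts. Absorbing errors into a monotone quantity is also familiar from quasi-Fejér sequences [3]. Our contribution is the function (1.2) and the reduction of all eight convergence theorems for these methods in [6] to Lemma 2.2.

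Section 2 contains the two lemmas on which the proof rests, and § 3 proves the main result. Sections 4 and 5 treat rescaled and inverse methods. No result from the references is used without proof.

## 2. Least-change secant updates

We write $P_{\mathcal X}$ for the orthogonal projection onto an affine subspace $\mathcal X$, and $P_{\mathcal X}^\perp=I-P_{\mathcal X}$. The letter $P$ alone stands for $P_{\mathcal S\cap\mathcal N}$.

**LEMMA 2.1.** *The set $\mathcal M$ is a translate of $\mathcal S\cap\mathcal N$. For all matrices $A,A_*$ and every $G\in\mathcal M$,*

$$A_+-A_*=P(A-A_*)+P^\perp(G-A_*). \tag{2.1}$$

*Proof.* Fix $Q\in\mathcal Q$. The distance from $M$ to $\mathcal Q$ is the norm of $P_{\mathcal N}^\perp(M-Q)$. As $M$ ranges over $\mathcal A$, this matrix ranges over an affine subspace, which has exactly one point of least norm. The preimage of that point in $\mathcal A$ is $\mathcal M$, so $\mathcal M=G+(\mathcal S\cap\mathcal N)$. Hence $A_+=G+P(A-G)$, which is (2.1). ∎

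In the next lemma, $e$ and $E$ will be the errors of the iterate and of the matrix, and $U$ will be the part of $E$ that the update leaves in place.

**LEMMA 2.2.** *Given $r\in(0,1)$ and $c>0$, put*

$$V(e,E)=\log(1+\|E\|^2)+\frac{2c}{1-r^p}\,|e|^p .$$

*Let $\sigma=\max\{|e|,|e_+|\}$, and suppose that the matrices $E,E_+,U$ satisfy*

$$\|E_+-U\|\le c\sigma^p,\qquad \|U\|^2+\|E-U\|^2\le(1+c\sigma^p)\|E\|^2. \tag{2.2}$$

*If $|e_+|\le r|e|$, then*

$$V(e_+,E_+)\le V(e,E)-\frac{\|E-U\|^2}{1+\|E\|^2}. \tag{2.3}$$

*Proof.* The function $\log(1+t^2)$ has Lipschitz constant $1$, and $\log t\le t-1$. Therefore

$$\log\frac{1+\|E_+\|^2}{1+\|E\|^2}\le c\sigma^p+\frac{\|U\|^2-\|E\|^2}{1+\|E\|^2}\le 2c\sigma^p-\frac{\|E-U\|^2}{1+\|E\|^2}.$$

Since $\sigma=|e|$ and $|e_+|^p\le r^p|e|^p$, the second term of $V$ falls by at least $2c\sigma^p$. ∎

## 3. Fixed-scale least-change secant update methods

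In this section every update uses the same norm $\|\cdot\|$. A choice rule $\chi$ assigns to each pair of points $x,x_+$ a set of admissible vectors $y$. Either part of $B_k$ may be left unchanged at any step, so the iteration is

$$\begin{gathered}x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad y_k\in\chi(x_k,x_{k+1}),\\ B_{k+1}\in\{A_k,(A_k)_+\}+\{C(x_k),C(x_{k+1})\}.\end{gathered} \tag{3.1}$$

Here $A_k=B_k-C(x_k)$, as in [6], and $(A_k)_+$ is formed from $s_k=x_{k+1}-x_k$ and $y_k$. The iteration stops if it reaches $x_*$, and asymptotic statements concern sequences that do not stop. Put

$$A_*=P_{\mathcal A}[F'(x_*)-C(x_*)],\qquad B_*=A_*+C(x_*),$$

$$e_k=x_k-x_*,\qquad E_k=A_k-A_*,\qquad \sigma(x,x_+)=\max\{|x-x_*|,|x_+-x_*|\},$$

and $\sigma_k=\sigma(x_k,x_{k+1})$. Convergence is *q-linear* if $\limsup|e_{k+1}|/|e_k|<1$ in some vector norm, and *q-superlinear* if this ratio tends to zero.

The next two theorems are Theorems 3.1 and 3.3 of [6].

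**THEOREM 3.1.** *Assume the standard hypothesis. Suppose that $B_*$ is invertible and that*

$$T=I-B_*^{-1}F'(x_*)=-B_*^{-1}P_{\mathcal A}^\perp[F'(x_*)-C(x_*)]\quad\text{satisfies}\quad |T|\le r_*<1. \tag{3.2}$$

*Suppose also that, for some $\alpha\ge0$,*

$$\|P^\perp(G-A_*)\|\le\alpha\,\sigma(x,x_+)^p \tag{3.3}$$

*whenever $x,x_+\in\Omega$, $s=x_+-x\ne0$, $y\in\chi(x,x_+)$ and $G\in\mathcal M$.*

*Then for each $r\in(r_*,1)$ there are $\varepsilon_r,\delta_r>0$ with the following property. If $|e_0|<\varepsilon_r$ and $|E_0|<\delta_r$, then (3.1) is well defined, $|e_{k+1}|\le r|e_k|$ for all $k$, and $B_k$ and $B_k^{-1}$ are uniformly bounded.*

*Proof.* If step $k$ uses $(A_k)_+$, let $U_k=P_kE_k$, where $P_k$ is the projection $P$ of that step. Otherwise let $U_k=E_k$. There is a constant $c>0$, independent of $k$ and of the sequence, such that

$$(e_k,e_{k+1},E_k,E_{k+1},U_k)\ \text{ satisfies (2.2) whenever }x_k,x_{k+1}\in\Omega. \tag{3.4}$$

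Indeed, $A_{k+1}$ differs from the chosen matrix $A_k$ or $(A_k)_+$ by either $0$ or $C(x_k)-C(x_{k+1})=O(\sigma_k^p)$. The first inequality in (2.2) therefore follows from (2.1) and (3.3). The second follows from Pythagoras' theorem.

Put $V_k=V(e_k,E_k)$. If $V_k$ is small, then $x_k$ is near $x_*$ and $B_k$ is near $B_*$. In that case $B_k$ is invertible and

$$e_{k+1}=[I-B_k^{-1}F'(x_*)]e_k-B_k^{-1}[F(x_k)-F'(x_*)e_k].$$

The first bracket is near $T$, and the second is $o(|e_k|)$. So there is an $\eta>0$ such that $V_k<\eta$ implies $|e_{k+1}|\le r|e_k|$, the inclusions $x_k,x_{k+1}\in\Omega$, and fixed bounds on $B_k$ and $B_k^{-1}$. By Lemma 2.2 it also implies $V_{k+1}\le V_k<\eta$. It remains only to choose $\varepsilon_r$ and $\delta_r$ so that $V_0<\eta$. ∎

**THEOREM 3.2.** *Under the hypotheses of Theorem 3.1, let $\{x_k\}$ be generated by (3.1) from any $x_0,A_0$, with $B_{k+1}=(A_k)_++C(x_{k+1})$ at every step. If $x_k\to x_*$ q-linearly, then*

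$$e_{k+1}=Te_k+o(|e_k|). \tag{3.5}$$

*Consequently*

$$\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}=\limsup_{k\to\infty}\frac{|Te_k|}{|e_k|}\le r_*,$$

*and the convergence is q-superlinear exactly when $P_{\mathcal A}^\perp[F'(x_*)-C(x_*)]\,e_k/|e_k|\to0$. This is always so if $F'(x_*)-C(x_*)\in\mathcal A$.*

*Proof.* A change of vector norm affects only the constant in (3.4), so we may form $V$ with a norm and a ratio $r<1$ for which eventually $|e_{k+1}|\le r|e_k|$. Then (2.3) holds for all large $k$, and the nonnegative sequence $V_k$ converges. Hence $E_k$ is bounded and, by (2.3), $R_k=E_k-U_k\to0$.

Since $U_ks_k=0$, $C(x_k)\to C(x_*)$ and $|s_k|\le2\sigma_k$, we have

$$B_*(e_{k+1}-Te_k)=-(B_k-B_*)s_k-[F(x_k)-F'(x_*)e_k]=-R_ks_k+o(\sigma_k). \tag{3.6}$$

As $\sigma_k=O(|e_k|)$, this proves (3.5). The other assertions follow from (3.5) and (3.2). ∎

This completes the proof of the main result. The rest of this section is not needed later. We first show that coupling the two errors also allows a hypothesis of [6] to be weakened.

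**PROPOSITION 3.3.** *In Theorem 3.2 it suffices to assume $x_k\to x_*$.*

*Proof.* Fix $r\in(r_*,1)$, and call step $k$ *bad* if $|e_{k+1}|>r|e_k|$. At a bad step $|e_{k+1}-Te_k|\ge(r-r_*)\sigma_k$. Identity (3.6) needs only $x_k\to x_*$, so there is a $\kappa>0$ with $\|R_k\|\ge\kappa$ at all sufficiently late bad steps. The two terms on the right of (2.1) are orthogonal, so for large $k$

$$\|E_{k+1}\|^2\le\|E_k\|^2-\|R_k\|^2+\alpha^2\sigma_k^{2p}.$$

Thus the nonnegative quantity $\|E_k\|^2+\alpha^2|e_k|^{2p}/(1-r^{2p})$ eventually falls by at least $\kappa^2/2$ at each bad step and does not increase at any other step. There are therefore only finitely many bad steps, and Theorem 3.2 applies. ∎

**COROLLARY 3.4.** *Assume the standard hypothesis, with $F'(x_*)$ invertible and $F'(z)-C(x)\in\mathcal A$ for all $z,x\in\Omega$. Then the method with $y_k=F(x_{k+1})-F(x_k)-C(x_{k+1})s_k$ and $A_{k+1}=(A_k)_+$ converges q-superlinearly, or stops at $x_*$, whenever $(x_0,B_0)$ is close enough to $(x_*,F'(x_*))$.*

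*Proof.* Here $B_*=F'(x_*)$ and $T=0$. The matrix $G=\int_0^1F'(x+ts)\,dt-C(x_+)$ lies in $\mathcal A\cap\mathcal Q=\mathcal M$, and $G-A_*=O(\sigma(x,x_+)^p)$. By Lemma 2.1 the left side of (3.3) is the same for all members of $\mathcal M$. Hence (3.3) holds, and Theorems 3.1 and 3.2 apply. ∎

With $C=0$ and the Frobenius norm, this covers the Broyden, Powell symmetric Broyden, Schubert and Marwil–Toint methods.

*Remark.* The corresponding corollary in [6], Theorem 3.5, is worded with sparsity imposed on $F'(x_*)$ alone. That is not enough. Let $\mathcal A$ be the diagonal matrices, $C=0$ and $F(\xi_1,\xi_2)=(\xi_1+\xi_2^2,\xi_2)$, so that $F'(0)=I$. Starting from $B_0=I$ and $x_0=(-2t^2,t)$ with $t\ne0$, one gets $x_1=(-t^2,0)$ and the singular matrix $B_1=\operatorname{diag}(0,1)$.

## 4. Rescaled least-change secant update methods

For a symmetric positive definite $W$, let $\|\cdot\|_W$ be the norm of the inner product

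$$\langle M,N\rangle_W=\operatorname{tr}(W^{-1}MW^{-1}N^T).$$

If $v^Ts>0$, let $\mathcal Q_+(v,s)$ be the set of such $W$ with $Ws=v$. A rescaled method picks $(v_k,y_k)\in\chi(x_k,x_{k+1})$ and forms $(A_k)_+$ in a norm $\|\cdot\|_W$ with $W\in\mathcal Q_+(v_k,s_k)$.

Fix a symmetric positive definite $W_*$. Following [6], we compare it with its BFGS update

$$\overline W=W_*-\frac{W_*ss^TW_*}{s^TW_*s}+\frac{vv^T}{v^Ts}. \tag{4.1}$$

By the Cauchy–Schwarz inequality, the first two terms form a positive semidefinite matrix whose null space is spanned by $s$. It follows that $\overline W\in\mathcal Q_+(v,s)$.

**LEMMA 4.1.** *Let $v^Ts>0$.*

(i) *If the orthogonal projection onto $\mathcal S$ is the same for all $W\in\mathcal Q_+(v,s)$, then so are $\mathcal M$ and $A_+$.*

(ii) *If $|v-W_*s|\le\tau|s|$, then $\|M\|_{\overline W}^2=(1+O(\tau))\|M\|_{W_*}^2$ as $\tau\to0$, uniformly in $s$, $v$ and $M$.*

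*Proof.* (i) The complement $\mathcal S^\perp$ is independent of $W$ by hypothesis. Since $\langle M,av^T\rangle_W=a^TW^{-1}Ms$, we have $\mathcal N^\perp=\{av^T:a\in\mathbb R^n\}$, which is also independent of $W$. These two complements determine the update. A matrix $G\in\mathcal A$ lies in $\mathcal M$ exactly when $G-Q\in\mathcal S^\perp\cap\mathcal N^\perp$ for some $Q\in\mathcal Q$, and $A_+$ is the member of $\mathcal M$ with $A-A_+\in\mathcal S^\perp+\mathcal N^\perp$.

(ii) Scale $s$ and $v$ together so that $|s|=1$. The function $g(s,v)=vv^T/v^Ts$ is smooth near the compact set $\{(s,W_*s):|s|=1\}$. Hence

$$\overline W-W_*=g(s,v)-g(s,W_*s)=O(\tau).$$

Likewise $(W,M)\mapsto\|M\|_W^2$ is smooth near the compact set $\{W_*\}\times\{M:\|M\|_{W_*}=1\}$. This gives the estimate for $\|M\|_{W_*}=1$, and homogeneity gives it for all $M$. ∎

The following theorem contains Theorems 4.2 and 4.3 of [6].

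**THEOREM 4.2.** *Assume the standard hypothesis, and let $W_*=F'(x_*)$ be symmetric positive definite. Define $A_*$ and $B_*$ using $\|\cdot\|=\|\cdot\|_{W_*}$, and suppose that $B_*$ is invertible and (3.2) holds. Suppose further that:*

(a) *whenever $v^Ts>0$, the orthogonal projection onto $\mathcal S$ is the same for all $W\in\mathcal Q_+(v,s)$;*

(b) *there are $\alpha_1,\alpha_2\ge0$ such that, whenever $x,x_+\in\Omega$, $s=x_+-x\neq0$, $(v,y)\in\chi(x,x_+)$ and $G\in\mathcal M$, one has $v^Ts>0$ and*

$$|v-W_*s|\le\alpha_1\sigma(x,x_+)^p|s|,\qquad \|P^\perp(G-A_*)\|_{\overline W}\le\alpha_2\sigma(x,x_+)^p, \tag{4.2}$$

*where $P$ is orthogonal for $\|\cdot\|_{\overline W}$.*

*Then the conclusions of Theorem 3.1 hold for the rescaled form of (3.1). The conclusions of Theorem 3.2 hold for each of its sequences that updates both parts of $B_k$ at every step and converges q-linearly to $x_*$.*

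In [6] the second condition in (4.2) is written for $W\in\mathcal Q_+(v,s)$ and applied with $W=\overline W$. We assume only that instance.

*Proof.* By Lemma 4.1(i) we may compute each update with the weight (4.1) of its step. Define $U_k$ as before, with $P_k$ orthogonal for that weight. Then $U_ks_k=0$ whenever the update is used.

Shrink $\Omega$ so that Lemma 4.1(ii) applies with $\tau=\alpha_1\sigma_k^p$ and with the factor $1+O(\tau)$ in $[\frac12,2]$. By (2.1), (4.2) and the hypothesis on $C$, we have $\|E_{k+1}-U_k\|=O(\sigma_k^p)$. Pythagoras' theorem gives

$$\|U_k\|_{\overline W}^2+\|E_k-U_k\|_{\overline W}^2=\|E_k\|_{\overline W}^2,$$

and Lemma 4.1(ii) turns this into the second inequality in (2.2). Thus (3.4) holds. The proofs of Theorems 3.1 and 3.2 use nothing about the update beyond (3.4) and $U_ks_k=0$, so they apply unchanged. ∎

## 5. Least-change inverse-secant update methods

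Now let $F'(x_*)$ be invertible, and let $K_k=A_k+C(x_k)$ approximate its inverse. The iteration is

$$x_{k+1}=x_k-K_kF(x_k),\qquad K_{k+1}\in\{A_k,(A_k)_+\}+\{C(x_k),C(x_{k+1})\}. \tag{5.1}$$

For distinct $x,x_+$ the choice rule supplies $y\ne0$ and $w$, and the update is formed with $\mathcal Q=\{M:My=w\}$ and $\mathcal N=\{M:My=0\}$. Put

$$A_*=P_{\mathcal A}[F'(x_*)^{-1}-C(x_*)],\qquad K_*=A_*+C(x_*),$$

$$T=I-K_*F'(x_*)=\{P_{\mathcal A}^\perp[F'(x_*)^{-1}-C(x_*)]\}F'(x_*).$$

We treat two cases together.

- *Fixed scale.* The norm $\|\cdot\|$ is fixed, and (3.3) holds for all distinct $x,x_+\in\Omega$, all $(w,y)\in\chi(x,x_+)$ and all $G\in\mathcal M$.
- *Rescaled.* The matrix $W_*=F'(x_*)^{-1}$ is symmetric positive definite, and $\|\cdot\|=\|\cdot\|_{W_*}$. The rule supplies triples $(u,w,y)$, and the update uses a weight in $\mathcal Q_+(u,y)$. Conditions (a) and (b) of Theorem 4.2 hold with the vectors $(y,w,u)$ in the roles of $(s,y,v)$.

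The verifications of (3.4) in §§ 3 and 4 did not use the relation $s=x_+-x$. So (3.4) holds in both cases, and now $U_ky_k=0$ whenever the update is used. The next two theorems contain Theorems 5.1–5.4 of [6].

**THEOREM 5.1.** *In either case, assume the standard hypothesis and $|T|\le r_*<1$. For each $r\in(r_*,1)$ there are $\varepsilon_r,\delta_r>0$ such that, if $|e_0|<\varepsilon_r$ and $|E_0|<\delta_r$, then (5.1) satisfies $|e_{k+1}|\le r|e_k|$ for all $k$, and $K_k$ and $K_k^{-1}$ are uniformly bounded.*

*Proof.* Since $K_*F'(x_*)=I-T$ and $|T|<1$, the matrix $K_*$ is invertible. If $V_k$ is small, then $x_k$ is near $x_*$ and $K_k$ is near $K_*$. The second paragraph of the proof of Theorem 3.1 therefore applies with $K_k$ in place of $B_k^{-1}$. ∎

**THEOREM 5.2.** *Under the hypotheses of Theorem 5.1, let $\{x_k\}$ be generated by (5.1) from any $x_0,A_0$, with $K_{k+1}=(A_k)_++C(x_{k+1})$ at every step. Suppose that $x_k\to x_*$ q-linearly, that the inverses $K_k^{-1}$ exist and are bounded, and that $K_*y_k-s_k=o(|s_k|)$. Then*

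$$e_{k+1}=Te_k+o(|e_k|).$$

*Consequently $\limsup|e_{k+1}|/|e_k|=\limsup|Te_k|/|e_k|\le r_*$, and the convergence is q-superlinear exactly when $Te_k/|e_k|\to0$. This is always so if $F'(x_*)^{-1}-C(x_*)\in\mathcal A$.*

*Proof.* The first paragraph of the proof of Theorem 3.2 gives $E_k-U_k\to0$. Since $U_ky_k=0$ and $C(x_k)\to C(x_*)$, it follows that $(K_k-K_*)y_k=o(|y_k|)$. Also $|y_k|=O(|s_k|)=O(|e_k|)$, because $K_*$ is invertible. Hence

$$K_k[y_k+F(x_k)]=(K_k-K_*)y_k+(K_*y_k-s_k)=o(|e_k|).$$

The bound on $K_k^{-1}$ now gives $y_k=-F'(x_*)e_k+o(|e_k|)$. Therefore

$$e_{k+1}=e_k+K_*y_k+o(|e_k|)=Te_k+o(|e_k|),$$

and the remaining assertions follow. ∎
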